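# A BDDC Preconditioner for $C^0$ Interior Penalty Methods in Three Dimensions, and the Failure of Standard Averaging

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study balancing domain decomposition by constraints (BDDC) for $C^0$ interior penalty discretizations of elliptic problems of order $2m\ge4$ in three dimensions. The mesh is quasi-uniform of size $h$, and the subdomains are shape regular polyhedra of size $H$. We show that the polylogarithmic bound known in the plane fails for every standard averaging operator, deluxe averaging included. If the coefficient is constant, some interior edge is shared by three or more subdomains, and each subdomain is involved in at most $n$ primal constraints, however chosen, then the condition number is at least $c\,(H/(nh))^{2m-2}$. The exponent is sharp. We also show that averaging in two steps, edges first, gives the bound $C(1+\ln(H/h))^2$ with a bounded number of constraints per subdomain. For fourth order problems, one constraint per vertex and per face suffices, and $C$ is independent of coefficient jumps between subdomains.

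## 1 Introduction

Let $\Omega\subset\mathbb R^3$ be a bounded Lipschitz polyhedral domain, $f\in L_2(\Omega)$ and $m\ge2$. Our model problem is to find $u\in H_0^m(\Omega)$ such that
$$\int_\Omega\rho\,\nabla^mu:\nabla^mv\,dx=\int_\Omega fv\,dx\qquad\forall\,v\in H^m_0(\Omega).\tag{1}$$
For $m=2$, the coefficient $\rho$ is an arbitrary positive constant on each subdomain. For $m\ge3$ we take $\rho=1$.

Let $\mathcal T_h$ be a conforming, shape regular, quasi-uniform mesh of tetrahedra or of parallelepipeds, with maximal diameter $h$ and set of faces $\mathcal F_h$. Let $V_h\subset H^1_0(\Omega)$ be the $\mathbb P_k$ or $\mathbb Q_k$ Lagrange space, with $k\ge m$ fixed. For $m=2$, the $C^0$ interior penalty method [3, 8] replaces the left side of (1) by
$$a_h(v,w)=\sum_{T\in\mathcal T_h}\int_T\rho\,\nabla^2v:\nabla^2w\,dx+\sum_{\sigma\in\mathcal F_h}\rho_\sigma\int_\sigma\Big(\{\!\!\{\partial_{\mathbf n}^2v\}\!\!\}[\![\partial_{\mathbf n}w]\!]+\{\!\!\{\partial_{\mathbf n}^2w\}\!\!\}[\![\partial_{\mathbf n}v]\!]+\frac\eta h[\![\partial_{\mathbf n}v]\!][\![\partial_{\mathbf n}w]\!]\Big)ds.$$
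Here $[\![\cdot]\!]$ and $\{\!\!\{\cdot\}\!\!\}$ are the usual jump and average, and $\rho_\sigma$ is the harmonic mean of the values of $\rho$ next to $\sigma$. For general $m$, put
$$|v|_\sigma^2=\sum_{l=1}^{m-1}h^{2l+1-2m}\big\|[\![\partial^l_{\mathbf n}v]\!]\big\|^2_{L_2(\sigma)}.$$
All we assume about the discretization is that $a_h$ is symmetric and
$$a_h(v,v)\approx\sum_{T\in\mathcal T_h}\rho|_T\,|v|^2_{H^m(T)}+\sum_{\sigma\in\mathcal F_h}\rho_\sigma|v|_\sigma^2\qquad\forall\,v\in V_h.\tag{2}$$
For a fixed, sufficiently large penalty, (2) holds for the method above, uniformly in $\rho$. It also holds, for every $m$, for the method of Chen, Li and Qiu on tetrahedra [5, Theorem 3.4 and Lemma 3.5]. We write $A_h:V_h\to V_h'$ for the operator of $a_h$.

In two dimensions, Brenner, Park, Sung and Wang [1] obtained the bound $C(1+\ln(H/h))^2$ for a BDDC preconditioner [6] with $m=2$ and $\mathbb Q_2$ elements on rectangles. Polylogarithmic bounds for other nonoverlapping methods for planar fourth order problems appear in [4, 10, 13], and an isogeometric method is analyzed in [17]. In three dimensions such bounds are classical for second order problems [9, 19]. For overlapping methods of order $2m$ with overlap $\delta$, Park [14] proved the bound $C(1+(H/\delta)^{2m-1})$. We know of no earlier polylogarithmic bound for BDDC for a problem of order four or more in three dimensions.

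The third dimension brings a new obstacle. Functions in $H^2$ have point values. In the plane one therefore makes the values at the cross points primal. In space the cross points become edges, and each edge carries about $H/h$ values. For subdomains that are uniformly Lipschitz unions of cells of a coarse mesh, we prove two results.

* **Standard averaging fails** (Theorems 2 and 3). Suppose that $\rho=1$, that some interior edge is shared by at least three subdomains, and that the averaged values on a face depend only on the two adjacent subdomains. Then any $n$ constraints per subdomain leave a condition number of at least $c(H/(nh))^{2m-2}$. This covers deluxe scaling and adaptively chosen constraints [15]. Equally spaced point constraints attain the bound, up to an additive squared logarithm.
* **Two-step averaging succeeds** (Theorem 1). We first average on the edges only, and extend the correction with minimal energy, leaving the face values free. The standard averaging follows. With a bounded number of constraints per subdomain, the condition number is at most $C(1+\ln(H/h))^2$.

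Several ingredients have precedents. Local spaces for discontinuous Galerkin methods are enlarged by interface unknowns in [7]. Enriching operators are used as in [3, 4]. Averaging operators on nested spaces are composed in multispace BDDC [12]. Strong coupling between edges and faces is treated by changes of basis for the $p$-version in [11] and for edge elements in [18].

Section 2 splits the energy into subdomain contributions, and Section 3 defines the preconditioner. Its condition number is estimated in Section 4. Section 5 treats standard averaging. The constants in $\lesssim$ and $\approx$ depend only on $m$, $k$, the constants in (2), and the regularity of the meshes and subdomains. We write $L=1+\ln(H/h)$.

## 2 A Space Decomposition

Let $\mathcal T_H$ be a conforming, shape regular, quasi-uniform partition of $\Omega$ into tetrahedra or into parallelepipeds, with maximal diameter $H$. Each of its cells is a union of elements of $\mathcal T_h$. The nonoverlapping subdomains $\Omega_1,\dots,\Omega_J$ are interiors of unions of closed cells. We assume that the dilated domains $H^{-1}\Omega_j$ have bounded diameters and are Lipschitz with uniform constants. Put $\rho_j=\rho|_{\Omega_j}$, $\Sigma=\bigcup_j\partial\Omega_j$ and $\Gamma=\Sigma\setminus\partial\Omega$.

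The relatively open faces, edges and vertices of $\mathcal T_H$ that lie in $\Sigma$ are called *objects*, or simply faces, edges and vertices. Those of $\mathcal T_h$ are called mesh faces and mesh vertices. For an object $S$, let $\mathcal J_S=\{j:S\subset\partial\Omega_j\}$.

For an edge or face $S\subset\Gamma$, let $\omega_S\subset\Omega$ be the interior of the union of the closed cells containing $S$. Its boundary consists of the closed faces of these cells that do not contain $S$. Hence $\omega_S\cap\overline{S'}=\emptyset$ for each object $S'$ with $S\not\subset\overline{S'}$. Mapping to the reference cell gives
$$\operatorname{dist}(x,\mathbb R^3\setminus\omega_S)\gtrsim\operatorname{dist}(x,\partial S)\qquad\forall\,x\in S.\tag{3}$$

We use three types of scaled degrees of freedom (dofs) $\ell_\alpha$, each located at a point $x_\alpha$.

1. At each Lagrange node $x_\alpha\in\overline\Omega$, we set $\ell_\alpha\zeta=h^{3/2-m}\zeta(x_\alpha)$.
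2. On each mesh face $\sigma$ contained in a face $F$, we set $\ell_\alpha\zeta=h^{3/2-m+|\gamma|}|\sigma|^{-1}\int_\sigma\partial^\gamma\zeta\,ds$ for $|\gamma|\le m-1$ and $\gamma_3\ge1$. The derivatives refer to a fixed orthonormal frame whose third vector is normal to $F$, and $x_\alpha$ is the center of $\sigma$.
3. At each mesh vertex $x_\alpha$ in the closure of an edge, we set $\ell_\alpha\zeta=h^{3/2-m+|\gamma|}\partial^\gamma\zeta(x_\alpha)$ for $1\le|\gamma|\le m-2$.

Types 2 and 3 are auxiliary and occur only inside the preconditioner. For $m=2$ they amount to one normal derivative on each mesh face in $\Sigma$.

Write $I\zeta=(\ell_\alpha\zeta)_\alpha$. For a vector $y$, let $\|y\|_G$ be the Euclidean norm of its entries with $x_\alpha\in G$. For a domain $U$ of diameter $d$, put $\|\zeta\|_{m,U}^2=\sum_{l=0}^md^{2l-2m}|\zeta|^2_{H^l(U)}$. The embedding $H^m\subset C^{m-2}$ and the trace theorem give, after scaling,
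$$\|I\zeta\|_{\overline T}^2+h^{3-2m}\|\zeta\|^2_{L_\infty(T)}+\sum_{l=0}^{m-1}h^{2l+1-2m}\|\nabla^l\zeta\|^2_{L_2(\partial T)}\lesssim\|\zeta\|^2_{m,T}\qquad\forall\,T\in\mathcal T_h.\tag{4}$$

Let $X_j$ be the space of vectors indexed by the dofs in $\overline\Omega_j$, and let $I_j\zeta\in X_j$ be the restriction of $I\zeta$. The type 1 entries of $w\in X_j$ determine a Lagrange function $v_w$ on $\Omega_j$. For each dof in $\overline\Omega_j$, fix an element $T_{j\alpha}\subset\Omega_j$ whose closure contains $x_\alpha$. Define
$$|v|^2_{h,j}=\sum_{T\subset\Omega_j}|v|^2_{H^m(T)}+\sum_{\sigma\subset\Omega_j}|v|^2_\sigma,\qquad|w|_j^2=|v_w|^2_{h,j}+\sum_{x_\alpha\in\overline\Omega_j}\big|w_\alpha-\ell_\alpha(v_w|_{T_{j\alpha}})\big|^2,\tag{5}$$
where $\sigma$ runs over the interior mesh faces of $\Omega_j$. Let $a_j$ be the symmetric bilinear form with $a_j(w,w)=\rho_j|w|_j^2$.

Let $W_j\subset X_j$ consist of the vectors whose entries on $\partial\Omega$ vanish. We equip $W=\prod_jW_j$ with $a(w,y)=\sum_ja_j(w_j,y_j)$. The subspace $\widehat W$ consists of those $w$ for which every entry $w_{j,\alpha}$ is independent of $j$. Discarding the auxiliary entries defines a map $\pi:\widehat W\to V_h$.

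**Lemma 1.** *We have $a_h(\pi w,\pi w)\lesssim a(w,w)$ for all $w\in\widehat W$. Every $v\in V_h$ equals $\pi w$ for some $w\in\widehat W$ with $a(w,w)\lesssim a_h(v,v)$.*

*Proof.* Let $v_\pm$ be the polynomials representing $v\in V_h$ on the elements $T_\pm$ next to a mesh face $\sigma$, with $v_-=0$ on $\partial\Omega$. The difference $u=v_+-v_-$ vanishes on $\sigma$, so inverse estimates on $\sigma$ give
$$\|Iu\|_{\overline\sigma}\lesssim|v|_\sigma.\tag{6}$$
If $\sigma\subset\Sigma$, apply the Poincaré inequality on $\sigma$ to $\partial_{\mathbf n}^lu$, $1\le l\le m-1$, and then repeatedly to its tangential derivatives until order $m$ is reached. Since $h\|\nabla^mv_\pm\|^2_{L_2(\sigma)}\lesssim|v|^2_{H^m(T_\pm)}$, we get
$$|v|^2_\sigma\lesssim\sum_{\alpha\text{ of type 2 on }\sigma}|\ell_\alpha u|^2+\sum_\pm|v|^2_{H^m(T_\pm)}.$$
For $v=\pi w$, write $\ell_\alpha u=(\ell_\alpha v_+-w_\alpha)-(\ell_\alpha v_--w_\alpha)$. The weight $\rho_\sigma$ is comparable to the smaller adjacent coefficient, so the first claim follows from (2).

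For the second claim, set $w_\alpha=0$ on $\partial\Omega$. Elsewhere set $w_\alpha=\ell_\alpha(v|_{T_{i\alpha}})$, where $\rho_i$ is largest among the subdomains whose closures contain $x_\alpha$. By (6), a type 2 dof on $\sigma$ contributes at most $C\rho_\sigma|v|^2_\sigma$ to $a(w,w)$.

Type 3 dofs occur only when $\rho=1$. For these, $T_{j\alpha}$ can be joined to $T_{i\alpha}$, or to the exterior of $\Omega$ if $x_\alpha\in\partial\Omega$, by crossing boundedly many mesh faces that touch $x_\alpha$. We apply (6) at each crossing. ∎

The next lemma lets us argue with Sobolev functions in place of finite element functions.

**Lemma 2.** *(a) $|w|_j\lesssim\|w\|_{\overline\Omega_j}$ for all $w\in X_j$.*

*(b) $|I_j\zeta|_j\lesssim|\zeta|_{H^m(\Omega_j)}$ for all $\zeta\in H^m(\Omega_j)$.*

*(c) For each $w\in X_j$ there is $\zeta\in H^m_{\rm loc}(\mathbb R^3)$ with*
$$|\zeta|^2_{H^m(\mathbb R^3)}+\|w-I_j\zeta\|^2_{\overline\Omega_j}+\sum_{T\subset\Omega_j}\|\zeta-v_w\|^2_{m,T}\lesssim|w|_j^2.$$

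*Proof.* Part (a) follows from (4) and $\|v_w\|_{m,T}\lesssim\|w\|_{\overline T}$.

For (b), the Lagrange interpolant $\Pi_h\zeta$ satisfies $\|\zeta-\Pi_h\zeta\|_{m,T}\lesssim|\zeta|_{H^m(T)}$. The derivatives of $\zeta$ of order less than $m$ have no jumps. Thus (4), applied to $\zeta-\Pi_h\zeta$, bounds the jump terms and the last sum in (5).

For (c), put $v=v_w$ and choose $q_T\in\mathbb P_{m-1}$ with $\|v-q_T\|_{m,T}\lesssim|v|_{H^m(T)}$. A member of $\mathbb P_{m-1}$ is determined by its normal derivatives of orders $0,\dots,m-1$ on a mesh face. If $T$ and $T'$ share $\sigma$, then scaling, (4) and the continuity of $v$ therefore give
$$\|q_T-q_{T'}\|_{m,T}\lesssim|v|_{H^m(T)}+|v|_{H^m(T')}+|v|_\sigma.\tag{7}$$
Take a smooth partition of unity $\{\psi_T\}_{T\subset\Omega_j}$ on $\overline\Omega_j$, with $\psi_T$ supported within distance $h$ of $T$ and $|\nabla^l\psi_T|\lesssim h^{-l}$. Set $\zeta=\sum_T\psi_Tq_T$, so that $\zeta-q_T=\sum_{T'}\psi_{T'}(q_{T'}-q_T)$ on $T$.

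Since $\Omega_j$ is uniformly Lipschitz, each $T'$ contributing to this sum is joined to $T$ by a chain of boundedly many elements of $\Omega_j$, with consecutive elements sharing a mesh face. Using (7) along the chains yields $\sum_T\|\zeta-v\|^2_{m,T}\lesssim|v|^2_{h,j}$. This bounds $|\zeta|_{H^m(\Omega_j)}$ and, by (4) and (5), also $\|w-I_j\zeta\|_{\overline\Omega_j}$.

Finally, choose $q\in\mathbb P_{m-1}$ with $\|\zeta-q\|_{m,\Omega_j}\lesssim|\zeta|_{H^m(\Omega_j)}$. Extend $\zeta-q$ to $\mathbb R^3$ by the scaled Stein extension operator [16, Chapter VI], and add $q$ back. ∎

## 3 A BDDC Preconditioner

For a face $F$, define
$$\mu_F(y)=h^{-1/2}\sum_{\sigma\subset F}\frac{|\sigma|}{|F|}\,y_{\alpha(\sigma)},$$
where $\alpha(\sigma)$ is the type 2 dof on $\sigma$ with $\gamma=(0,0,m-1)$. By this definition and the Cauchy–Schwarz inequality,
$$\mu_F(I\zeta)=\frac1{|F|}\int_F\partial_{\mathbf n}^{m-1}\zeta\,ds,\qquad|\mu_F(y)|\lesssim H^{-1/2}\|y\|_F.\tag{8}$$
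The *primal variables* are the dofs at the vertices in $\Gamma$ and the means $\mu_F$ on the faces in $\Gamma$. Let $\widetilde W\subset W$ be the subspace on which they are single valued.

The form $a$ is positive definite on $\widetilde W$. Indeed, if $a(w,w)=0$, then $w_j=I_jq_j$ with $q_j\in\mathbb P_{m-1}$ by Lemma 2(c). Such a polynomial is determined by $\mu_F$ and its dofs at the vertices of any one face $F$ (see Lemma 3 below). So all the $q_j$ coincide, and a face on $\partial\Omega$ shows that they vanish.

For an object $S\subset\Gamma$ and $i,j\in\mathcal J_S$, put $\theta_{S,i}=\rho_i/\sum_{l\in\mathcal J_S}\rho_l$. These weights satisfy
$$\rho_j\theta_{S,i}^2\le\min(\rho_i,\rho_j).\tag{9}$$
The difference between the weighted average and the local value is
$$(D_jw)_\alpha=\sum_{i\in\mathcal J_S}\theta_{S,i}(w_{i,\alpha}-w_{j,\alpha}),\qquad x_\alpha\in S.$$

We define two linear operators on $\widetilde W$. Each replaces $w_j$ by $w_j+z_j$, where $z_j\in W_j$ minimizes $a_j(z_j,z_j)$ under the following conditions.

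* **Edge averaging $P_E$:** $z_j=D_jw$ on the edges in $\Gamma\cap\partial\Omega_j$, and the primal variables of $z_j$ vanish.
* **Standard averaging $P_\Gamma$:** $z_j=D_jw$ on all of $\Gamma\cap\partial\Omega_j$.

The vector $P_Ew$ lies in $\widetilde W$ and is single valued on all edges, while $P_\Gamma w\in\widehat W$. Both operators are the identity on $\widehat W$.

Let $\mathring W_j\subset W_j$ consist of the vectors with vanishing primal variables. The coarse space $W_0$ is the $a$-orthogonal complement of $\prod_j\mathring W_j$ in $\widetilde W$. Denote by $\widetilde A$, $A_0$ and $A_j$ the operators of $a$ on $\widetilde W$, $W_0$ and $\mathring W_j$, and by $\mathbb E_0$ and $\mathbb E_j$ the injections into $\widetilde W$. With $R=\pi P_\Gamma P_E$, the preconditioner is
$$B=R\widetilde A^{-1}R^t=(R\mathbb E_0)A_0^{-1}(R\mathbb E_0)^t+\sum_{j=1}^J(R\mathbb E_j)A_j^{-1}(R\mathbb E_j)^t.\tag{10}$$

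**Remark 1.** Omitting $P_E$ gives the usual BDDC method. The only global solve in (10) is the coarse one, with $\binom{m+1}{3}$ unknowns per vertex and one per face. In particular, there is no counterpart of the interface solve $A_{h,D}^{-1}$ in [1].

**Remark 2.** Make the $\mu_F$ explicit by a change of basis, and order the local unknowns as interior, face, edge, primal. The matrices needed for $P_\Gamma$ and $P_E$ are then leading principal submatrices of $A_j$. One Cholesky factorization per subdomain therefore serves all three local problems.

## 4 Condition Number Estimates

For any surjective $R:\widetilde W\to V_h$, the operator $B=R\widetilde A^{-1}R^t$ satisfies the additive Schwarz identity (cf. [2, 19])
$$\langle B^{-1}v,v\rangle=\min_{Rw=v}a(w,w).\tag{11}$$
Moreover, the eigenvalues of $BA_h$ are the nonzero eigenvalues of $\widetilde A^{-1}R^tA_hR$, whose Rayleigh quotient is
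$$a_h(Rw,Rw)/a(w,w),\qquad w\in\widetilde W.\tag{12}$$
We must therefore bound $P_E$ and $P_\Gamma$. The first step identifies what the primal variables control.

**Lemma 3.** *Let $S$ be a face, or a segment of an edge whose endpoints are mesh vertices. Let $\mathcal V$ be the set of its corners or endpoints, $d$ its diameter, and $U\supset\overline S$ a ball of radius $\lesssim d$. For each $\zeta\in H^m(U)$ there is $q\in\mathbb P_{m-1}$ with $\|Iq\|_{\overline S}=0$ and*
$$\|\zeta-q\|_{m,U}\lesssim|\zeta|_{H^m(U)}+\|I\zeta\|_{\mathcal V}+d^{1/2}|\mu_S(I\zeta)|.$$
*For a segment the last term is omitted. For a face, $q=0$.*

*Proof.* All terms scale alike, so let $d=1$. Denote the right side by $M$, and choose $q_0\in\mathbb P_{m-1}$ with $\|\zeta-q_0\|_{m,U}\lesssim M$.

For $|\gamma|\le m-2$ we have $h^{m-3/2-|\gamma|}\lesssim1$, so $\partial^\gamma\zeta=O(M)$ on $\mathcal V$. By the Sobolev embedding, $\partial^\gamma q_0=O(M)$ on $\mathcal V$ as well. If $|\gamma|=m-2$, then $\partial^\gamma q_0$ is affine, and so its derivatives tangential to $S$ are $O(M)$.

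Use coordinates adapted to $S$, with origin in $\mathcal V$. Let $q_1$ be the part of $q_0$ that is homogeneous of degree $m-1$ in the normal variables. We have shown that all coefficients of $q_0-q_1$ are $O(M)$.

On a segment, the derivatives of $q_1$ of order at most $m-2$ vanish, and we take $q=q_1$. For a face, $q_1=bx_3^{m-1}$ with
$$(m-1)!\,b=\mu_S(I\zeta)-\mu_S(I(\zeta-q_0)).$$
This is $O(M)$ by (8) and the trace theorem, and we take $q=0$. ∎

**Lemma 4.** *Let $H=1$. Let $K$ be a vertex and $\Lambda=1$, or let $K$ be a closed edge and $\Lambda=L$. Put $r=h+\operatorname{dist}(\cdot,K)$. Every compactly supported $\zeta\in H^m(\mathbb R^3)$ satisfies*
$$\sum_{l=0}^m\|r^{l-m}\nabla^l\zeta\|_{L_2(\mathbb R^3)}\lesssim\Lambda\|\zeta\|_{H^m(\mathbb R^3)}+\|I\zeta\|_K.$$

*Proof.* Denote the terms on the left by $\mathcal N_l$, and put $t=\operatorname{dist}(\cdot,K)$. The bound for $\mathcal N_m$ is trivial.

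Next we show that $\mathcal N_{m-1}\lesssim\Lambda\|\zeta\|_{H^m(\mathbb R^3)}$. For a vertex this is Hardy's inequality $\|u/t\|_{L_2}\le2\|\nabla u\|_{L_2}$. For an edge, let $y\in\mathbb R^2$ be the coordinates normal to its line, so that $r\ge h+|y|$. We use Leray's inequality
$$\int_{|y|<e}\frac{u^2\,dy}{|y|^2\ln^2(e/|y|)}\le4\int_{|y|<e}|\nabla u|^2dy\qquad\forall\,u\in H^1_0(\{|y|<e\}),$$
which is the one-dimensional Hardy inequality in the variable $\ln(e/|y|)$. Apply it in each normal plane to $\nabla^{m-1}\zeta$ times a cutoff that equals one for $|y|\le1$. The bound follows, because $|y|\ln(e/|y|)\le L(h+|y|)$ for $|y|\le1$, and $r\ge1$ for $|y|\ge1$.

Now let $l\le m-2$ and $s=m-l\ge2$. Off $K$, the field $\nabla t$ is locally Lipschitz, with $|\nabla t|=1$ and $\Delta t\le2/t$. Therefore
$$\operatorname{div}(t^{1-2s}\nabla t)\le(3-2s)t^{-2s}\le-t^{-2s}.$$
Multiply by $u^2$ and integrate by parts. This gives $\|t^{-s}u\|_{L_2}\le2\|t^{1-s}\nabla u\|_{L_2}$ for compactly supported $u\in H^1$ that vanish near $K$. Taking $u=\min\{1,(t/h-1)_+\}\nabla^l\zeta$, we obtain
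$$\mathcal N_l\lesssim\mathcal N_{l+1}+h^{l-m}\|\nabla^l\zeta\|_{L_2(\{t<2h\})}.\tag{13}$$

The balls $U_p$ of radius $3h$ about the mesh vertices $p\in K$ cover $\{t<2h\}$ with bounded overlap. The dofs at $p$ determine a member of $\mathbb P_{m-2}$, so norm equivalence and scaling give
$$\|\zeta\|_{m,U_p}\lesssim\|I\zeta\|_{\{p\}}+h^{-1}|\zeta|_{H^{m-1}(U_p)}+|\zeta|_{H^m(U_p)}.$$
Since $r\approx h$ on $U_p$, the last term of (13) is $\lesssim\|I\zeta\|_K+\mathcal N_{m-1}+\mathcal N_m$. Downward induction on $l$ completes the proof. ∎

We can now extend the jump across a single edge or face.

**Lemma 5.** *Let $w\in\widetilde W$, let $S\subset\Gamma$ be an edge or a face, and let $i,j\in\mathcal J_S$. Put $g=w_i-w_j$ on $\overline S$ and $M=|w_i|_i+|w_j|_j$. There is $z\in W_j$ with $z=g$ on $S$ and the following properties.*

*(a) If $S$ is a face, then $z$ vanishes on $\partial\Omega_j\setminus S$, and $|z|_j\lesssim LM+\|g\|_{\partial S}$.*

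*(b) If $S$ is an edge, then $z$ vanishes on all other edges, its primal variables vanish, and $|z|_j\lesssim M$.*

*Proof.* Scale so that $H=1$, and put $r=h+\operatorname{dist}(\cdot,\partial S)$.

*Step 1: a Sobolev representative.* Let $\zeta$ be the difference of the functions that Lemma 2(c) provides for $w_i$ and $w_j$. Then $|\zeta|_{H^m(\mathbb R^3)}+\|g-I\zeta\|_{\overline S}\lesssim M$. The primal variables of $g$ vanish, so by (8) the right side in Lemma 3 is $O(M)$.

Apply that lemma on a ball containing the unit neighborhood of $\Omega_j$. Replace $\zeta$ by $\zeta-q$ times a cutoff that is supported in this ball and equals one near $\overline\Omega_j$. The dofs on $\overline S$ do not change, and now
$$\|\zeta\|_{H^m(\mathbb R^3)}+\|g-I\zeta\|_{\overline S}\lesssim M.$$
Apply Lemma 4 to each endpoint of $S$ if $S$ is an edge, and to each side of $S$ if it is a face. This gives
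$$\mathcal N:=\sum_{l=0}^m\|r^{l-m}\nabla^l\zeta\|_{L_2(\mathbb R^3)}\lesssim\Lambda M+\|g\|_{\partial S}.\tag{14}$$
For a face, $\Lambda=L$. For an edge, $\Lambda=1$ and $\|g\|_{\partial S}=0$.

*Step 2: a cutoff.* Let $G_0=\mathbb R^3\setminus\omega_S$ and $G_1=\{x\in S:\operatorname{dist}(x,\partial S)\ge h\}$. We need a smooth $\chi$ with
$$\chi=0\text{ near }G_0,\qquad\chi=1\text{ near }G_1,\qquad|\nabla^l\chi|\lesssim r^{-l}\quad(0\le l\le m).$$
If $G_1$ is empty, take $\chi=0$. Otherwise, let $y\in G_1$ be nearest to $x$. By (3),
$$\operatorname{dist}(x,G_0)+\operatorname{dist}(x,G_1)\gtrsim|x-y|+\operatorname{dist}(y,\partial S)\gtrsim r(x).$$
Let $t_0,t_1$ be the regularized distances to $G_0,G_1$ [16, Chapter VI]. They are comparable to the true distances, and $|\nabla^lt_\iota|\lesssim t_\iota^{1-l}$ where $t_\iota>0$. We take $\chi=\vartheta(t_0/(t_0+t_1))$, where $\vartheta$ is smooth, zero on $[0,\frac13]$ and one on $[\frac23,1]$. Where $\nabla\chi\ne0$ we have $t_0\approx t_1\gtrsim r$, which gives the derivative bounds. By the Leibniz rule,
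$$\|\chi\zeta\|_{H^m(\Omega_j)}\lesssim\mathcal N.\tag{15}$$

*Step 3: the extension.* Set $z_\alpha=g_\alpha$ for $x_\alpha\in S$, and $z_\alpha=\ell_\alpha(\chi\zeta)$ for the other dofs in $\overline\Omega_j$. Then $z$ vanishes on every object whose closure does not contain $S$. In particular, $z\in W_j$.

The vector $z-I_j(\chi\zeta)$ is supported on $S$, where its entries are
$$(g_\alpha-\ell_\alpha\zeta)+\ell_\alpha((1-\chi)\zeta).$$
The last term vanishes unless $T_{j\alpha}$ is within distance $h$ of $\partial S$. On such elements $r\approx h$, so by (4) these terms have Euclidean norm $\lesssim\mathcal N$. Lemma 2(a,b) and (15) give $|z|_j\lesssim M+\mathcal N$. Together with (14), this proves (a).

For (b), it remains to remove the means on the faces $F\subset\partial\Omega_j$ with $S\subset\partial F$. By (8), (14), (15) and the trace theorem, $|\mu_F(z)|\lesssim M$. Let $b_F$ be $x_3^{m-1}$ times a smooth bump supported in $\omega_F$, where $x_3$ is the signed distance to the plane of $F$. We can arrange that $\mu_F(Ib_F)=1$ and $|b_F|_{H^m(\mathbb R^3)}\lesssim1$. The dofs of $b_F$ vanish on all objects other than $F$. Hence $z-\sum_F\mu_F(z)I_jb_F$ has all the properties in (b). ∎

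**Lemma 6.** *For all $w\in\widetilde W$,*
$$a(P_Ew,P_Ew)\lesssim a(w,w),\tag{16}$$
$$a(P_\Gamma w,P_\Gamma w)\lesssim L^2a(w,w)+\sum_{\text{edges }E\subset\Gamma}\ \sum_{i,j\in\mathcal J_E}\min(\rho_i,\rho_j)\|w_i-w_j\|^2_E.\tag{17}$$

*Proof.* Write $z_{S,i,j}$ for the vector in Lemma 5. In the minimization defining $P_E$ on $\Omega_j$, an admissible vector is $\sum_E\sum_{i\in\mathcal J_E}\theta_{E,i}z_{E,i,j}$, where $E$ runs over the edges in $\Gamma\cap\partial\Omega_j$. By (9) and Lemma 5(b), each term has energy
$$\rho_j\theta^2_{E,i}|z_{E,i,j}|_j^2\lesssim a_i(w_i,w_i)+a_j(w_j,w_j).$$
Each subdomain has boundedly many objects and neighbors, so summation gives (16).

For $P_\Gamma$, take the corresponding sum over the faces, and add the vector that equals $D_jw$ on the edges in $\Gamma$ and zero elsewhere. The result is admissible. Estimate the first part by Lemma 5(a) and the second by Lemma 2(a). Since $w_i-w_j$ vanishes at the vertices and on $\partial\Omega$, (9) gives (17). ∎

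**Theorem 1.** *Assume (2) and the conditions of Section 2 on the subdomains. Let $m=2$ with arbitrary $\rho_j>0$, or $m\ge3$ with $\rho=1$. The preconditioner (10) satisfies $\lambda_{\min}(BA_h)\gtrsim1$ and $\lambda_{\max}(BA_h)\lesssim L^2$. Consequently,*
$$\kappa(BA_h)\le C\,(1+\ln(H/h))^2,$$
*with $C$ independent of $h$, $H$, $J$ and the $\rho_j$.*

*Proof.* Since $R=\pi$ on $\widehat W$, Lemma 1 and (11) give $\langle B^{-1}v,v\rangle\lesssim a_h(v,v)$. This is the lower bound.

For $w\in\widetilde W$, the vector $P_Ew$ is single valued on the edges, so the double sum in (17) vanishes for it. Lemmas 1 and 6 give
$$a_h(Rw,Rw)\lesssim L^2a(P_Ew,P_Ew)\lesssim L^2a(w,w).$$
The upper bound follows from (12). ∎

## 5 Sharp Estimates for Standard Averaging

We now show that $P_E$ cannot be replaced by a better standard scaling or by a few more constraints.

Let $W_*$ be any subspace with $\widehat W\subset W_*\subset W$ on which $a$ is positive definite. It is defined by linear constraints on $W$. A constraint *involves* $\Omega_j$ if it depends on $w_j$.

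Let $\delta\ge h$. We call a linear projection $P$ of $W_*$ onto $\widehat W$ a *standard averaging with margin $\delta$* if it has two properties.

* **(A1)** Let $F\subset\Gamma$ be a face with $\mathcal J_F=\{i,j\}$. If $w_i=0$ and $w_j=0$, then $\pi Pw$ vanishes at the Lagrange nodes of $F$ at distance at least $\delta$ from $\partial F$.
* **(A2)** $a_j((Pw-w)_j,y)=0$ for all $j$ and all $y\in W_j$ that vanish on $\partial\Omega_j$.

Suppose that the averaged values on each face are $Q_iw_i|_F+Q_jw_j|_F$, for arbitrary matrices $Q_i$ and $Q_j$. Then (A1) holds with $\delta=h$, whatever is done on the edges. This includes multiplicity, coefficient, stiffness and deluxe scaling. Property (A2) is the usual Dirichlet correction. The associated preconditioner is
$$B_*=(\pi P)A_*^{-1}(\pi P)^t,$$
where $A_*$ is the operator of $a$ on $W_*$. The characterizations (11) and (12) apply with $W_*$ and $\pi P$ in place of $\widetilde W$ and $R$.

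**Lemma 7.** *Let $F$ be a face of $\Omega_j$, let $E$ be an edge of $F$ with middle half $E'$, and let $h\le\delta\le cH$ with $c$ sufficiently small. If $v\in V_h$ vanishes at the nodes of $F$ at distance at least $\delta$ from $\partial F$, then*
$$\|v\|^2_{L_2(E')}\lesssim\delta^{2m-2}|v|^2_{h,j}.$$

*Proof.* Apply Lemma 2(c) to $w_\alpha=\ell_\alpha(v|_{T_{j\alpha}})$, for which $|w|_j=|v|_{h,j}$. By (4), the resulting $\zeta$ satisfies
$$|\zeta|^2_{H^m(\mathbb R^3)}+h^{1-2m}\|\zeta-v\|^2_{L_2(F)}+h^{2-2m}\|\zeta-v\|^2_{L_2(E)}\lesssim|v|^2_{h,j}.\tag{18}$$

For $x\in E'$, let $U$ be the ball of radius $4\delta$ about $x$. Let $G\subset F\cap U$ be the disc of radius $\delta$ whose center lies at distance $3\delta$ from $x$, in the direction perpendicular to $E$. For small $c$, this disc has distance at least $2\delta$ from $\partial F$. Since $h\le\delta$, we have $v=0$ on $G$.

A polynomial that vanishes on $G$ also vanishes on $E$. The Bramble–Hilbert lemma and scaling therefore give
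$$\|\zeta\|^2_{L_2(E\cap U)}\lesssim\delta^{2m-2}|\zeta|^2_{H^m(U)}+\delta^{-1}\|\zeta-v\|^2_{L_2(G)}.$$
Sum over points $x\in E'$ with spacing $\delta$, and use (18) and $h\le\delta$. ∎

**Theorem 2.** *Assume (2) and the conditions of Section 2. Let $\rho=1$, and let $P$ be a standard averaging with margin $\delta$. Let $\mathcal E$ be a nonempty set of edges in $\Gamma$, each shared by at least three subdomains. Suppose that at most $N$ of the constraints defining $W_*$ involve a subdomain that has an edge in $\mathcal E$. Put $n_\nu=\lceil(N+\nu)/|\mathcal E|\rceil$.*

*There is $c>0$, independent of $h$, $H$, $J$, $\delta$, $\mathcal E$, $W_*$ and $P$, such that the $\nu$th largest eigenvalue of $B_*A_h$ satisfies*
$$\lambda_\nu\ge c\Big(\frac H{n_\nu\delta}\Big)^{2m-2}\qquad\text{whenever }n_\nu\le cH/\delta.\tag{19}$$
*Moreover, $\kappa(B_*A_h)\gtrsim\big(H/(n_1\delta)\big)^{2m-2}$.*

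*Proof.* Color the subdomains with a bounded number $n_0$ of colors, so that subdomains whose closures meet have different colors.

*Step 1: test functions.* Place $n_0n_\nu$ equally spaced points $x_b$ in the middle third of each $E\in\mathcal E$, and let $d=c_1H/n_\nu$. By (3), for a small fixed $c_1$, the closed balls of radius $d$ about all these points are disjoint. Each of them lies in the corresponding $\omega_E$ and meets $E$ only in $E'$. For small $c$ we also have $d\ge4h$, and Lemma 7 applies.

Fix a smooth $\phi$ that is supported in the unit ball and equals one for $|x|\le\frac12$. The functions
$$\zeta(x)=\sum_b\beta_b\,\phi\big((x-x_b)/d\big)$$
form a space of dimension at least $n_0(N+\nu)$. They satisfy
$$|\zeta|^2_{H^m(\Omega)}\approx d^{3-2m}\sum_b\beta_b^2,\qquad\sum_{E\in\mathcal E}\|\Pi_h\zeta\|^2_{L_2(E')}\gtrsim d\sum_b\beta_b^2.\tag{20}$$
The second estimate holds because $\Pi_h\zeta=\beta_b$ within distance $d/4$ of $x_b$.

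*Step 2: satisfying the constraints.* For each color $s$, define $w^s\in W$ by $w^s_j=I_j\zeta$ if $\Omega_j$ has color $s$, and $w^s_j=0$ otherwise. These vectors vanish on the subdomains that have no edge in $\mathcal E$.

By (12), there is a subspace $Y\subset W_*$ of codimension at most $\nu-1$ on which
$$a_h(\pi Pw,\pi Pw)\le\lambda_\nu\,a(w,w).$$
Here we set $\lambda_\nu=0$ if $\nu>\dim V_h$. Requiring $w^s\in Y$ for all $s$ imposes at most $n_0(N+\nu-1)$ linear conditions. Some $\zeta\ne0$ therefore satisfies them all.

Put $v^s=\pi Pw^s$. Since $\sum_sw^s\in\widehat W$, we have $\sum_sv^s=\Pi_h\zeta$.

*Step 3: each color misses a face.* Fix $E\in\mathcal E$ and a color $s$. At most one subdomain around $E$ has this color, and its cells around $E$ are consecutive because it is Lipschitz. The remaining cells belong to at least two subdomains. Hence there is a face $F\subset\Gamma$ with $E\subset\partial F$ such that neither adjacent subdomain has color $s$. By (A1), Lemma 7 applies to $v^s$ on this face.

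Combining (20), Lemma 7, (2) and Lemma 2(b), we find
$$d\sum_b\beta_b^2\lesssim\delta^{2m-2}\sum_sa_h(v^s,v^s)\le\delta^{2m-2}\lambda_\nu\sum_j|I_j\zeta|_j^2\lesssim\delta^{2m-2}\lambda_\nu\,d^{3-2m}\sum_b\beta_b^2.$$
Thus $\lambda_\nu\gtrsim(d/\delta)^{2m-2}$, which is (19).

*Step 4: the smallest eigenvalue.* The bound on $\kappa$ is trivial if $n_1>cH/\delta$. Otherwise $h\le cH$, so there is a nodal basis function $v$ with compact support in some $\Omega_j$. Let $y\in W_j$ have $v_y=v$ and zero auxiliary entries. The last sum in (5) vanishes for $y$, so $a_j(z,y)$ depends on $z$ only through $v_z$.

If $\pi Pw=v$, then (A2) gives
$$a_j(w_j,y)=a_j((Pw)_j,y)=a_j(y,y).$$
Hence $a(w,w)\ge a_j(y,y)\approx a_h(v,v)$. By (11), $\lambda_{\min}(B_*A_h)\lesssim1$, and (19) with $\nu=1$ finishes the proof. ∎

**Remark 3.** Taking a single edge and $\delta=h$ gives the bound stated in the abstract. Taking all edges shared by three or more subdomains gives a bound on the coarse problem. To reach $\kappa\le\tau$ with $\delta=h$, the number of constraints must be at least of order $\tau^{-1/(2m-2)}H/h$ per such edge, once this quantity is large. A polylogarithmic $\tau$ therefore requires, up to logarithms, as many constraints as there are nodes on these edges.

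**Remark 4.** For a polylogarithmic condition number with boundedly many constraints per subdomain, Theorem 2 forces $\delta$ to be of order $H$, up to logarithms. A subdomain that touches a face only along an edge must thus influence the averaged values far inside that face. The operator $P_E$ provides this influence.

Finally, we show that Theorem 2 is sharp for $\delta=h$. For $1\le n\le H/h$, divide each edge in $\Gamma$ at mesh vertices into segments of length $\approx H/n$. Let $W_*\subset\widetilde W$ be obtained by making the dofs at the division points primal. Denote by $B_n$ the preconditioner $B_*$ for this space and $P=P_\Gamma$.

**Theorem 3.** *Under the assumptions of Theorem 1,*
$$\kappa(B_nA_h)\lesssim L^2+\Big(\frac H{nh}\Big)^{2m-2}.$$
*If, in addition, $\rho=1$, some edge in $\Gamma$ is shared by at least three subdomains, and $n\le L^{-1/(m-1)}H/h$, then $\kappa(B_nA_h)\approx(H/(nh))^{2m-2}$.*

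*Proof.* Let $w\in W_*$, let $E\subset\Gamma$ be an edge, and let $g=w_i-w_j$ with $i,j\in\mathcal J_E$. By Lemma 2(c), there is $\zeta$ with
$$|\zeta|_{H^m(\mathbb R^3)}+\|g-I\zeta\|_{\overline E}\lesssim|w_i|_i+|w_j|_j.$$
Let $S\subset E$ be one of the segments, of length $d\approx H/n$, and let $U$ be the ball of radius $d$ about its midpoint. With $q$ from Lemma 3, the Sobolev embedding gives
$$|\ell_\alpha\zeta|=|\ell_\alpha(\zeta-q)|\lesssim(d/h)^{m-3/2}\|\zeta-q\|_{m,U},\qquad x_\alpha\in\overline S.$$
There are $O(d/h)$ such dofs, and $g=0$ on $\partial S$. Lemma 3 therefore yields
$$\|I\zeta\|^2_{\overline S}\lesssim(d/h)^{2m-2}\big(|\zeta|^2_{H^m(U)}+\|g-I\zeta\|^2_{\partial S}\big).$$
The balls have bounded overlap, so summation gives
$$\|g\|_E^2\lesssim\big(H/(nh)\big)^{2m-2}\big(|w_i|_i^2+|w_j|_j^2\big).$$
Insert this into (17), and use Lemma 1, (11) and (12) as in Theorem 1. This proves the upper bound.

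Under the additional assumptions, $L^2\le(H/(nh))^{2m-2}$. The matching lower bound is Theorem 2 for a single edge, with $N\lesssim n$ and $\delta=h$. ∎
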